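# Flock Is Universal: A Short Proof Without Cover Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Flock (Kim et al., 2026) predicts links in knowledge graphs (KGs) by reading anonymized non-backtracking random walks. Its main theoretical guarantee is that it approximates, in probability, every link-invariant function on KGs of a given size. The original proof rests on an estimate of the edge cover time. We give a short, self-contained proof that uses no cover time. Its key observation is that the only move forbidden to the walk is along an edge it has just crossed. Every edge at an infinitely visited node is therefore crossed infinitely often, and universality follows by evaluating the target function on the graph that the walk spells out. The argument also avoids a gap in the original estimate. Like the original, it concerns connected KGs, and we show that the statement is false without this implicit hypothesis.

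## 1 Introduction

Knowledge graph foundation models (KGFMs) score missing links in graphs whose entities and relation types were never seen in training, so they can rely only on structure. Flock (Kim et al., 2026) reads this structure from random walks. Its authors prove that it is a universal approximator of link-invariant functions (their Proposition 4.1). This paper gives a simpler proof of that result.

**Problem statement.** A walk that traverses every fact reveals the whole KG, so the substance of the proof is to show that long walks do this. The original argument has five stages:

1. Bound the expected cover time in terms of the diameter, the degrees and the edge multiplicities.
2. Count isomorphism classes.
3. Make the bound uniform over these classes.
4. Reconstruct the graph from a covering walk.
5. Apply Markov's inequality.

The first stage (their Lemma B.1) is the longest, and it is delicate. It asks the walk, in successive blocks of steps, to follow a shortest path to a given fact. However, the first move of that path may be the forbidden backtrack. On a long cycle, a walk that has just left the fact behind cannot turn around, so the conditional probability of following the shortest path is zero. Can one prove coverage without steering the walk at all?

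**Approach.** We count crossings of an edge *in either direction*. Let $u'$ be a neighbor of $u$. Whenever the walk is at $u$, either it has just come from $u'$, or it is free to go to $u'$ next. So if $u$ is visited infinitely often, then almost surely so is $u'$. Some node is visited infinitely often, and the property spreads from there to the whole graph. Leaves, cycles and loops need no separate treatment.

**Key findings and contributions.**

- We prove universality from one short lemma and one application of link invariance. No shortest paths, hitting times, cover times or moment bounds appear, and no result from the literature is used.
- The proof works with Flock's own walk and pooling rule, for any fixed number of walks and updates. It asks the sequence processor only to fit finitely many values approximately.
- The original proof uses a finite diameter and thus assumes connectivity, although its statement does not say so. A five-node example shows that this assumption cannot be dropped.

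Appendix A contains the complete proofs.

## 2 Related work

**Link prediction and KGFMs.** Gao et al. (2023) formulated equivariance under renaming both entities and relations, and ULTRA (Galkin et al., 2024) realizes it by message passing. Flock instead respects this symmetry in distribution. Its notion of universality comes from Abboud et al. (2021).

**Random walks for graph representations.** Micali and Zhu (2016) studied reconstruction from anonymous walks. Kim et al. (2025, Theorem 3.2) proved universality on connected simple graphs by decoding a covering walk, with the walk length prescribed in terms of the cover time. Kim et al. (2026) carried this strategy over to KGs. The idea of decoding a covering walk is theirs, and we keep it. What we replace is the analysis of coverage. More recently, Tichelman et al. (2026) proved universality on connected graphs for Wander, a different architecture. Their theorem allows short walks, but it uses at least two layers and lets the number of walks grow. It does not give the statement considered here, where that number is fixed and may be one.

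**Non-backtracking walks.** Classical edge cover bounds (Zuckerman, 1991) concern the simple random walk. The non-backtracking walk is a Markov chain on directed edges. Its standard irreducibility criterion requires minimum degree at least two and excludes cycles (see Eisner and Hoory, 2024). Hermon (2017) studies recurrence for the version that reverses at leaves, which is the version Flock uses. Passing recurrence from a node to its neighbors is a classical device, an instance of Lévy's conditional Borel–Cantelli lemma (Williams, 1991, §12.15). Iacobelli et al. (2017), for example, use it for walks on growing trees. We claim no novelty for this device. Our point is that, applied to undirected crossings, it is all the probability that the theorem needs.

## 3 Preliminary

**Knowledge graphs.** A KG $G=(V,E,R)$ has entities $V$, relation types $R$ and facts $E\subseteq V\times R\times V$. A *link* is any element of $V\times R\times V$. We write $\mathbb K_{n,m}$ for the KGs with $|V|=n$ and $|R|=m$, and $[n]=\{1,\dots,n\}$. Loops, parallel facts and relation types that occur in no fact are allowed.

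Two entities, possibly equal, are *neighbors* if they are the two ends of a fact. The set of neighbors of $v$ is $\mathcal N(v)$. We call $G$ *connected* if $E\neq\emptyset$ and any two entities are joined by a chain of neighbors. In that case every entity lies on a fact.

**Isomorphism.** Bijections $\pi:V\to V'$ and $\rho:R\to R'$ form an isomorphism from $G$ to $G'=(V',E',R')$ if the map $(h,r,t)\mapsto(\pi(h),\rho(r),\pi(t))$ sends $E$ onto $E'$.

**Link invariance.** Let $\varphi$ assign a score $\varphi(G)(h,r,t)\in[0,1]$ to each link of each $G\in\mathbb K_{n,m}$. It is *link invariant* if every isomorphism $(\pi,\rho)$ from $G$ to $G'$ satisfies
$$\varphi(G)(h,r,t)=\varphi(G')(\pi(h),\rho(r),\pi(t))\qquad\text{for all links }(h,r,t).$$

## 4 Methodology

We recall the model of Kim et al. (2026) in §4.1 and state the results in §4.2.

### 4.1 Flock

Given $G$ and a query $q=(h,r,?)$, Flock starts with one learned state shared by all entities and one shared by all relation types. It adds $I\ge1$ successive updates to these states, each with its own parameters. A head then maps the final states of $t$ and $r$ to a score in $[0,1]$. The output $X_\theta(G,q)(t)$ is this score, or its average over several passes. Each update has four components.

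**Random walks.** The update samples one or more independent walks
$$v_0\xrightarrow{r_1}v_1\xrightarrow{r_2}\cdots\xrightarrow{r_\ell}v_\ell ,\qquad r_s\in R\cup R^{-1}.$$
Step $s$ *traverses* the fact $(v_{s-1},p,v_s)$ if $r_s=p$, and the fact $(v_s,p,v_{s-1})$ if $r_s=p^{-1}$. After the first step the walk obeys two rules.

- The entity $v_{s+1}$ is uniform on $\mathcal N(v_s)\setminus\{v_{s-1}\}$. If this set is empty, then $v_{s+1}=v_{s-1}$.
- Given the sequence of entities, the labels $r_2,r_3,\dots$ are independent. Each $r_s$ is uniform among the labels that traverse a fact between $v_{s-1}$ and $v_s$.

A walk starts at $h$, at a uniform entity, or along a random fact whose type is $r$ or is chosen uniformly. Our universality proof allows any law for the first step. The number of walks may depend on $|V|$ and $|E|$. We let $N$ be an upper bound, over $\mathbb K_{n,m}$, on the number of walks in the first update, counted over all passes.

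**Recording protocol.** Each walk is rewritten with its entities named $1,2,\dots$ in order of discovery, and its relation types likewise. The resulting *record* $\mathbf z$ keeps the direction of every step, flags the occurrences of $h$ and of $r$, and attaches the current states.

**Sequence processor.** A network $f_\theta$ reads each record separately. Through linear output projections, it emits at each position a proposed update and confidence scores for the entity and for the relation type at that position.

**Consensus protocol.** Each coordinate of the update of an entity or relation type is a weighted average of the proposals made at its occurrences. The weights are a softmax of the confidences. Entities and types that do not occur are left unchanged.

### 4.2 Theoretical analysis

**Expressivity.** The original proof lets $f_\theta$ be an arbitrary function of the record and lets the head return the state of $t$. We need no more than this. Call the processor *powerful enough* if, on any finite set of records of a common length, the first coordinates of its entity proposals can be brought arbitrarily close to any prescribed values. Our head returns the first coordinate of the state of $t$, clipped to $[0,1]$.

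**Proposition 4.1** (Kim et al., 2026). *Suppose the sequence processor is powerful enough. For all $n,m$, every link-invariant $\varphi$ on $\mathbb K_{n,m}$ and all $\epsilon,\delta>0$, there are a walk length $\ell$ and parameters $\theta$ such that*
$$\mathbb P\big(\,|\varphi(G)(h,r,t)-X_\theta(G,(h,r,?))(t)|<\epsilon\,\big)>1-\delta \tag{1}$$
*for every connected $G\in\mathbb K_{n,m}$ and every link $(h,r,t)$ of $G$.*

*Proof sketch.* An infinite walk almost surely traverses every fact. There are only finitely many graphs, so one finite length suffices with high probability. The record of a covering walk is $G$ written in other names. Evaluating $\varphi$ on it makes all proposals for $t$ correct, and hence their average too.

**Connectivity.** The word "connected" is absent from the original statement, but no proof can do without it.

**Proposition 4.2.** *There is a link-invariant $\varphi$ on $\mathbb K_{5,2}$ for which no Flock model as in §4.1 satisfies (1) with $\epsilon=\delta=1/2$ on all graphs of $\mathbb K_{5,2}$.*

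*Proof sketch.* Two components that share no relation type exchange no information, whereas $\varphi$ may depend on both.

## 5 Conclusions

The universality of Flock follows from a one-step property of its walk: the edge it may not take is the edge it has just used. This makes the cover-time analysis unnecessary. Like the original statement, our result asserts that suitable $\ell$ and $\theta$ exist. It gives no useful bound on the walk length or on the size of the processor, and it says nothing about training.

## References

R. Abboud, İ. İ. Ceylan, M. Grohe and T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021.

I. Eisner and S. Hoory. Entropy and the growth rate of universal covering trees. arXiv:2410.10337, 2024.

M. Galkin, X. Yuan, H. Mostafa, J. Tang and Z. Zhu. Towards foundation models for knowledge graph reasoning. *ICLR*, 2024.

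J. Gao, Y. Zhou, J. Zhou and B. Ribeiro. Double equivariance for inductive link prediction for both new nodes and new relation types. arXiv:2302.01313, 2023.

J. Hermon. Reversibility of the non-backtracking random walk. arXiv:1707.01601, 2017.

G. Iacobelli, D. R. Figueiredo and G. Neglia. Transient and slim versus recurrent and fat: Random walks and the trees they grow. arXiv:1711.02913, 2017.

J. Kim, O. Zaghen, A. Suleymanzade, Y. Ryou and S. Hong. Revisiting random walks for learning on graphs. *ICLR*, 2025. arXiv:2407.01214.

J. Kim, X. Huang, K. Olejniczak, K. Min, M. Bronstein, S. Hong and İ. İ. Ceylan. Flock: A knowledge graph foundation model via learning on random walks. *ICLR*, 2026. arXiv:2510.01510.

S. Micali and Z. A. Zhu. Reconstructing Markov processes from independent and anonymous experiments. *Discrete Applied Mathematics*, 200:108–122, 2016.

L. Tichelman, X. Huang, J. Kim and İ. İ. Ceylan. To learn is to wander: Learning across graphs and tasks with random walks. arXiv:2610.06694, 2026.

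D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

D. Zuckerman. On the time to traverse all edges of a graph. *Information Processing Letters*, 38:335–337, 1991.

## A Proofs

### A.1 Expressivity

A walk *covers* $G$ if it traverses every fact, in either direction. We first show that coverage occurs, and then build the model.

**Lemma A.1.** *Let $G\in\mathbb K_{n,m}$ be connected. Whatever its first step, the walk continued forever covers $G$ almost surely.*

*Proof.* Say that step $s$ *crosses* $\{u,u'\}$ if $\{v_{s-1},v_s\}=\{u,u'\}$. We claim that almost surely, for all neighbors $u,u'$,
$$u\text{ is visited infinitely often}\ \Longrightarrow\ \{u,u'\}\text{ is crossed infinitely often.}\tag{2}$$
Fix $u,u'$ and $T\ge1$. If $v_s=u$ and step $s$ did not cross $\{u,u'\}$, then $v_{s-1}\ne u'$. Given the past, the next step then crosses $\{u,u'\}$ with probability at least $1/n$. So the probability that, from step $T$ on, the walk visits $u$ at least $k$ times and never crosses $\{u,u'\}$ is at most $(1-1/n)^k$. Letting $k\to\infty$ and taking the union over $T,u,u'$ proves the claim.

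Since $V$ is finite, some entity is visited infinitely often. By (2), so are its neighbors, and by connectivity so are all entities. By (2) again, every pair of neighbors is crossed infinitely often. Given the sequence of entities, each crossing after the first step independently traverses any given fact between the pair with probability at least $1/(2m)$. Hence every fact is traversed almost surely. ∎

**Proposition 4.1** (restated). *With a powerful enough processor, for every link-invariant $\varphi$ on $\mathbb K_{n,m}$ and all $\epsilon,\delta>0$, some $\ell$ and $\theta$ satisfy (1) for all connected $G\in\mathbb K_{n,m}$ and all links.*

*Proof.* **The length.** By Lemma A.1, for each connected $G$ and each first step, the probability that $\ell$ steps fail to cover $G$ tends to $0$ as $\ell\to\infty$. Up to renaming, there are finitely many such graphs and first steps. Fix $\ell$ so that all these probabilities are below $\delta/N$. Then, with probability greater than $1-\delta$, every walk of the first update covers $G$.

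**The parameters.** Set the initial states to zero. The first update then has finitely many possible records $\mathbf z$, each a flagged walk written in the names $[n]$ and $[m]$. From $\mathbf z$, read off:

- the graph $G_{\mathbf z}=([n],E_{\mathbf z},[m])$, where $E_{\mathbf z}$ is the set of facts that the written walk traverses;
- the flagged entity name $h_{\mathbf z}$ (or $n$, if there is none);
- the flagged relation name $r_{\mathbf z}$ (or $m$, if there is none);
- the entity name $t_{\mathbf z,s}$ at position $s$.

Choose the first processor so that the first coordinate of its entity proposal at position $s$ differs by less than $\epsilon$ from
$$F(\mathbf z,s)=\varphi(G_{\mathbf z})(h_{\mathbf z},r_{\mathbf z},t_{\mathbf z,s}).$$
Set the output projections of all later updates to zero.

**The output.** Let $\mathbf z$ be the record of a walk that covers $G$. This walk names every entity, which gives a bijection $\pi:V\to[n]$ with $\pi(h)=h_{\mathbf z}$. It also names every relation type that occurs in a fact. Give the remaining types the remaining names, using $m$ for $r$ if $r$ is among them. This gives a bijection $\rho:R\to[m]$ with $\rho(r)=r_{\mathbf z}$. The facts traversed are exactly $E$, so $(\pi,\rho)$ is an isomorphism from $G$ to $G_{\mathbf z}$. Link invariance yields
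$$F(\mathbf z,s)=\varphi(G)(h,r,v_s).$$

Thus, when every walk of the first update covers $G$, the entity $t$ receives at least one proposal in each pass. All its proposals have their first coordinate in the open interval of radius $\epsilon$ around $\varphi(G)(h,r,t)\in[0,1]$. Weighted averaging, clipping to $[0,1]$ and averaging over passes all preserve this interval. This proves (1). ∎

**Remark A.2** (Conventions). The appendix of Kim et al. (2026) differs from their main text in two respects that affect the statement.

- It names an entity or relation type by the time of its first occurrence. These names and ours determine each other, so nothing changes.
- It uses $m$ for the number of facts and takes every relation type to occur in a fact. Our proof covers this reading, and indeed the class of all connected KGs with at most $n$ entities and at most $m$ relation types, each occurring in a fact. Build $G_{\mathbf z}$ on just the names that appear in $\mathbf z$, and put $F=0$ wherever it is undefined. For a covering walk, the naming is then already an isomorphism.

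### A.2 Connectivity

**Proposition 4.2** (restated). *For some link-invariant $\varphi$ on $\mathbb K_{5,2}$, no Flock model satisfies (1) with $\epsilon=\delta=1/2$ on all of $\mathbb K_{5,2}$.*

*Proof.* Let $\varphi(G)$ be identically $1$ if some entity of $G$ is the tail of two facts, and identically $0$ otherwise. This function is link invariant. On the entities $\{a,b,x,y,z\}$ and types $\{r,p\}$, define $G_0$ and $G_1$ by
$$E_0=\{(a,r,b),(x,p,y),(y,p,z)\},\qquad E_1=\{(a,r,b),(x,p,y),(z,p,y)\}.$$
Then $\varphi(G_0)\equiv0$ and $\varphi(G_1)\equiv1$. Consider the query $(a,r,?)$ and the target $b$.

A walk never leaves its component, and the two components share no relation type. By induction on the updates, the states of $a$, $b$ and $r$ depend only on the walks inside $\{a,b\}$. These walks have the same joint law in $G_0$ and $G_1$. Indeed, the two graphs have the same numbers of entities and of facts of each type. They therefore use equally many walks, and each starting rule gives any first step inside $\{a,b\}$ the same probability in both.

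The score $X$ of $b$ thus has the same law in the two graphs. Inequality (1) would require both $\mathbb P(X<1/2)>1/2$ and $\mathbb P(X>1/2)>1/2$, which is impossible. ∎
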